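\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\res}{\upharpoonright}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Mrg}{\mathrm{Mrg}}
\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\BPS}{\mathrm{BPS}}
\newcommand{\QBF}{\mathrm{QBF}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\FPSPACE}{\mathrm{FPSPACE}}
\newcommand{\DTIME}{\mathrm{DTIME}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\DSPACE}{\mathrm{DSPACE}}
\newcommand{\io}{\text{io-}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Polynomial-Time Constructions of Nearly Random Strings\\ from Time--Space Hardness}
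\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when deterministic polynomial time can print strings which are almost perfectly random for a fixed polynomial amount of space. Fix an integer $k\ge 3$. We consider the worst-case hypothesis that, for some $\delta>0$, time $2^{O(n^k)}$ cannot be simulated, even on infinitely many input lengths, in space $2^{\delta n^k}$ with $\delta n^k$ bits of advice. We prove that it is equivalent to the polynomial-time construction of a single string or real with randomness deficiency $2^{O((\log N)^{1/k})}$ at length $N$. The deficiency may be measured by (1) tests, (2) Kolmogorov complexity, or (3) martingales, and the running time may depend on their space bound. A doubly exponential form of the hypothesis is equivalent to deficiency $O(\log N)$.

Under the hypothesis, no polynomial space martingale succeeds on every polynomial-time real in the bounded sense of Buss, Cenzer and Remmel. This is a conditional answer to a question of theirs. The hypothesis also gives deterministic polynomial-time constructions of binary linear codes asymptotically on the Gilbert--Varshamov bound, of rigid matrices, and of truth tables of circuit complexity above $2^n/n$. Its doubly exponential form gives Ramsey graphs with no homogeneous set of size $2\log n+O(1)$.
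\end{abstract}

\section{Introduction}\label{sec:intro}

A sequence of bits may be called random because it passes statistical tests, because it cannot be compressed, or because no martingale wins by betting on it. Buss, Cenzer and Remmel~\cite{BCR} gave versions of all three definitions for classes of functions with no universal machine, and showed that they agree. In their notion of bounded polynomial space ($\BPS$) randomness, a polynomial space martingale $d$ \emph{succeeds} on a real $X\in\bits^\omega$ if $d(X\res f(n))\ge 2^n$ for all $n$, for some polynomial-time length function~$f$. They constructed a $\BPS$ random real in slightly more than polynomial space, and they asked whether one such martingale can succeed on every set in~$\Ptime$.

We call $X$ a \emph{polynomial-time real} if its first $N$ bits can be computed in time polynomial in~$N$. This is the convention for which the question is interesting: if positions are written in binary, then a single martingale has room to simulate every polynomial-time machine. Each polynomial-time real is defeated by a martingale of its own, so the issue is the order of the quantifiers. The martingale is fixed first and uses space $N^c$. The real may then use any polynomial amount of time, but this is not known to be enough to evaluate the martingale even once.

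Behind this question lies the general problem of making the probabilistic method explicit. A random matrix defines a good code, a random graph is a Ramsey graph, and a random truth table needs large circuits. Each of these properties can be checked in a fixed polynomial amount of space, and we want one object with the property in polynomial time. Hardness assumptions are known to yield a polynomial-size \emph{list} in which most objects are good~\cite{IW,KvM}. The difficulty is that we cannot tell which ones they are.

This paper shows that a worst-case hardness assumption is both sufficient and necessary for producing a single object. For an integer $k\ge3$, let $H_k$ be the statement that for some $\delta>0$,
\[
\DTIME\bigl(2^{O(n^k)}\bigr)\ \not\subseteq\ \io\DSPACE\bigl(2^{\delta n^k}\bigr)\big/\delta n^k .
\]
Let $H_\infty$ be the same statement with $2^n$ in place of $n^k$. Our main result, Theorem~\ref{thm:main}, says that $H_k$ is equivalent to each of the following, where $g(N)$ stands for a suitable function of the form $2^{O((\log N)^{1/k})}$.
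\begin{itemize}
\item For every $c$, some polynomial-time algorithm prints an $N$-bit string which, for large $N$, lies outside any given set that is decidable in space $N^c$ and has measure at most $2^{-g(N)}$.
\item For every polynomial space decompressor, some polynomial-time algorithm prints $N$-bit strings of complexity at least $N-g(N)$ for large $N$.
\item For every polynomial space martingale $d$, some polynomial-time real $X$ has $d(X\res N)\le 2^{g(N)}$ for large $N$.
\end{itemize}
The same holds for $H_\infty$ with $g(N)=O(\log N)$. Since $g(N)=N^{o(1)}$, the question of~\cite{BCR} has a negative answer under any of these hypotheses.

The advice in $H_k$ is only logarithmic in the running time. Thus the theorem starts from a string whose complexity is about $\log N$, and it ends with an $N$-bit string of complexity $N-N^{o(1)}$, using no seed, advice or oracle. The hypotheses are unproved, but they only deny a very strong simulation of time by space; compare the square-root simulation of Williams~\cite{Williams}. They are true if $\Ptime=\PSPACE$, and they become theorems if $\DSPACE$ is replaced by $\DTIME$ (compare~\cite{IKW}).

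When the bad objects form an $\NP$ set, less is needed. Theorem~\ref{thm:np} assumes that $\E$ requires nondeterministic circuits of exponential size, and that $H_k$ holds with $\NTIME$ in place of $\DSPACE$. Under these assumptions with $k=3$, we construct in deterministic polynomial time linear codes asymptotically on the Gilbert--Varshamov bound, matrices at distance $n^2/20$ from rank $n/4$, and truth tables of circuit complexity above $2^n/n$. With $k=\infty$ we construct graphs on $n$ vertices with no clique or independent set of size $2\log n+O(1)$.

Much work has been done on explicit constructions under hardness assumptions; see Santhanam~\cite{Santhanam}. Klivans and van Melkebeek~\cite{KvM} obtained one rigid matrix by placing the members of a list along a diagonal, with a polynomial loss in the parameters. Cheraghchi, Shokrollahi and Wigderson~\cite{CSW} used a space lower bound for $\E$ to obtain a polynomial-size family of codes, most of them on the Gilbert--Varshamov bound. Korten~\cite{Korten21} reduced many constructions to range avoidance, and showed that \emph{with an $\NP$ oracle} this problem is equivalent to the construction of hard truth tables. Without an oracle, range avoidance for arbitrary circuits is hard under cryptographic and complexity assumptions~\cite{ILW}. Our results concern its uniform, or unary, case, which was studied by Ren, Santhanam and Wang~\cite{RSW}. Time--space hardness was used for derandomization by Korten~\cite{Korten22}, and hardness against advice by Chen and Tell~\cite{CT}. We know of no earlier separation of complexity classes which was shown to be equivalent to single polynomial-time constructions in this generality.

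A second line of work tries to raise the complexity of a given string. This is impossible without advice; see Vereshchagin and Vyugin~\cite{VV} and the survey of Zimand~\cite{Zimand}. Fortnow, Hitchcock, Pavan, Vinodchandran and Wang~\cite{FHPVW} used constant advice to pass from complexity $\delta N$ to complexity rate $1-\epsilon$, and Buresh-Oppenheim and Santhanam~\cite{BS} studied the corresponding problem for circuit size. On the other hand, Doron, Moshkovitz, Oh and Zuckerman~\cite{DMOZ} showed that a sequence of blocks, each unpredictable from the earlier ones, can be condensed with no seed. Goodman, Li and Zuckerman~\cite{GLZ} extended this to long blocks. The merger in Section~\ref{sec:two} is theirs, as is the plan of applying it repeatedly to halve the number of strings.

Our proof turns the lack of a universal machine to advantage. Standard tools give a short list of strings, one of which passes a given test. Since this list is printed in polynomial time, a test with a larger space bound can recompute it. We can therefore print a second list which passes a test \emph{depending on the first}. Only a constant number of such steps fit in polynomial time, whereas merging $D$ strings takes about $\log D$ blocks, and our $D$ is unbounded. The second observation is that longer and longer prefixes of the first list can serve as all of these blocks. This costs a factor $D^{O(\log D)}$ in length, which is the reason for the restriction $k\ge3$. We do not obtain the result for $k=1$ or $k=2$.

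The paper is organized as follows. Section~\ref{sec:merge} is purely combinatorial and constructs the function which merges two lists into one string. Section~\ref{sec:main} proves the equivalences, treats nondeterministic tests, and derives the explicit constructions. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Merging lists}\label{sec:merge}

For $S\subseteq\bits^m$, let $\mu(S)=|S|/2^m$. We write $x\res n$ for the first $n$ bits of $x$, and $\oplus$ for bitwise addition modulo~$2$. Logarithms are to base~$2$.

\subsection{Extractors and condensers}

We use two known constructions, both stated as counting bounds. The first is due to Guruswami, Umans and Vadhan~\cite{GUV}.

\begin{lemma}\label{lem:ext}
There are an integer $q\ge1$ and maps $\Ext_m(x,z)\in\bits^m$, computable in time polynomial in $|x|$, $|z|$ and $m$, with the following property. If $a\ge1$, $T\le 2^a$ and $S\subseteq\bits^m$, then at most $2^{2m}$ strings $x\in\bits^T$ satisfy
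\[
\Pr_{z\in\bits^{qa}}\bigl[\Ext_m(x,z)\in S\bigr]\ >\ \mu(S)+2^{-a}.
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $T\le 2m$. Otherwise, \cite{GUV} gives an explicit extractor for $T$-bit sources of min-entropy $2m$, with output length $m$, error $2^{-a}$ and seed length $O(\log T+a)=O(a)$. We ignore any surplus bits of the seed. If there were more than $2^{2m}$ exceptional strings, the uniform distribution on them would contradict the extractor property.
\end{proof}

The constant $q$ is fixed for the rest of the paper. The second construction is the somewhere condenser of Barak, Kindler, Shaltiel, Sudakov and Wigderson~\cite{BKSSW}, Raz~\cite{Raz} and Zuckerman~\cite{Zuckerman}. It is needed only for $H_\infty$.

\begin{lemma}\label{lem:somewhere}
For all $\alpha,\beta>0$ there are constants $D$ and $\gamma>0$, and polynomial-time maps $\pi_1,\dots,\pi_D$ from $\ell$ bits to $m=m(\ell)$ bits with $\gamma\ell\le m\le\ell$, such that the following holds for large~$\ell$. If $B\subseteq\bits^m$ and $\mu(B)\le2^{-2\beta m}$, then at most $2^{\alpha\ell}$ strings $y$ have $\pi_i(y)\in B$ for all~$i$.
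\end{lemma}

\begin{proof}
The cited constructions have the following property. If $y$ has min-entropy at least $\alpha\ell$, then $(\pi_1(y),\dots,\pi_D(y))$ is $o(1)$-close to a convex combination of distributions, each having a coordinate of min-entropy at least $(1-\beta)m$. Such a coordinate lies in $B$ with probability at most $2^{-\beta m}$. Hence $y$ cannot be uniform on a set of more than $2^{\alpha\ell}$ exceptional strings.
\end{proof}

\subsection{Merging two strings}\label{sec:two}

The next definition is the basic merger of Goodman, Li and Zuckerman~\cite[Section~2.1]{GLZ}. It combines two candidates $w_0,w_1$ with the help of two auxiliary strings $x,x'$. The candidate with the shorter seed is given the longer intermediate value.

\begin{definition}
For $w_0,w_1\in\bits^{2q^2a}$, put
\[
v_0=\Ext_{4q^3a}(x',\,w_0\res qa),\qquad v_1=\Ext_{2q^2a}(x',\,w_1),
\]
and define
\[
\Mrg_{a,m}(x,x',w_0,w_1)\ =\ \Ext_m(x,v_0)\oplus\Ext_m(x,v_1).
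\]
For $S\subseteq\bits^m$, let $S[x,x']$ be the set of strings which occur as $w_0$ or as $w_1$ in some pair with $\Mrg_{a,m}(x,x',w_0,w_1)\in S$.
\end{definition}

If either candidate is outside $S[x,x']$, then the merged string is outside $S$, whatever the other candidate is. We show that $S[x,x']$ is small unless $x$ or $x'$ belongs to an exceptional set whose size does not depend on its length.

\begin{lemma}\label{lem:merge}
Let $a\ge6$, let $T,T'\le2^a$, and let $N\ge\max\{m,4q^3a\}$. Suppose that $S\subseteq\bits^m$ and $\mu(S)\le2^{-4q^2a}$. Then there are a set $A\subseteq\bits^T$ and, for each $x\notin A$, a set $A_x\subseteq\bits^{T'}$, all of size at most $2^{4N}$, such that
\[
\mu(S[x,x'])\le 2^{-a/2}\qquad\text{whenever $x\notin A$ and $x'\notin A_x$.}
\]
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:ext}, seeds of lengths $qa$, $2q^2a$ and $4q^3a$ give errors $2^{-a}$, $2^{-2qa}$ and $2^{-4q^2a}$, respectively. Below, $v_0$ ranges over $\bits^{4q^3a}$, $v_1$ and $w_1$ range over $\bits^{2q^2a}$, and $z$ ranges over $\bits^{qa}$.

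Every translate $S\oplus h$ has the same measure as $S$. Let $A$ consist of those $x$ such that, for some $h\in\bits^m$,
\[
\Pr_{v_0}[\Ext_m(x,v_0)\in S\oplus h]>2\cdot2^{-4q^2a}
\quad\text{or}\quad
\Pr_{v_1}[\Ext_m(x,v_1)\in S\oplus h]>2\cdot2^{-2qa}.
\]
By Lemma~\ref{lem:ext}, $|A|\le2\cdot2^m\cdot2^{2m}\le2^{4N}$.

Fix $x\notin A$. Call $(v_0,v_1)$ a \emph{losing} pair if $\Ext_m(x,v_0)\oplus\Ext_m(x,v_1)\in S$. Let $V$ be the set of $v_0$ which occur in a losing pair. Summing over the values of $v_1$ gives
\[
\mu(V)\ \le\ 2^{2q^2a}\cdot2\cdot2^{-4q^2a}\ \le\ 2^{-a}.
\]
For each $v_0$, the set $V(v_0)=\{v_1:(v_0,v_1)\text{ is losing}\}$ has measure at most $2\cdot2^{-2qa}$. Let $A_x$ consist of those $x'$ such that
\[
\Pr_{z}[\Ext_{4q^3a}(x',z)\in V]>2\cdot2^{-a},
\]
or such that, for some $v_0$,
\[
\Pr_{w_1}[\Ext_{2q^2a}(x',w_1)\in V(v_0)]>3\cdot2^{-2qa}.
\]
By Lemma~\ref{lem:ext} again, $|A_x|\le2^{8q^3a}+2^{4q^3a}\cdot2^{4q^2a}\le2^{4N}$.

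Now fix $x'\notin A_x$, and suppose that $\Mrg_{a,m}(x,x',w_0,w_1)\in S$. Then $\Ext_{4q^3a}(x',w_0\res qa)\in V$, which confines $w_0$ to a set of measure at most $2\cdot2^{-a}$. Also, $\Ext_{2q^2a}(x',w_1)\in V(\Ext_{4q^3a}(x',z))$ for one of the $2^{qa}$ strings $z$. This confines $w_1$ to a set of measure at most $2^{qa}\cdot3\cdot2^{-2qa}\le3\cdot2^{-a}$. Therefore $\mu(S[x,x'])\le5\cdot2^{-a}\le2^{-a/2}$.
\end{proof}

\subsection{Merging a longer list}

We now merge $2^r$ short candidates in $r$ rounds. All the auxiliary strings will be taken from one list of long strings.

Let $K=8q^2$. A triple of positive integers $(N,r,a)$ is \emph{admissible} if
\[
2r^2+3\le\log N,\qquad a\ge3\log N,\qquad qK^ra\le N .
\]
Fix such a triple, and let $D=2^r$. A \emph{long list} $\vec u$ consists of $D$ strings of length $N^2$, and a \emph{short list} $\vec w$ consists of $D$ strings of length $2q^2a$.

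Put $\ell_0=0$ and $\ell_i=D\ell_{i-1}+6N$. Then $\ell_{2r}\le6ND^{2r}\le N^2$. Given $\vec u=(u_1,\dots,u_D)$, define the concatenations
\[
x_i\ =\ (u_1\res\ell_i)(u_2\res\ell_i)\cdots(u_D\res\ell_i)\qquad(0\le i\le2r).
\]
Note that $x_i$ determines $x_0,\dots,x_{i-1}$, and that $|x_i|\le N^3\le2^a$. Put $a_j=K^{r-j}a$ for $0\le j\le r$. Let $m_0=N$, and let $m_j=2q^2a_j$ for $j\ge1$.

\begin{definition}
The string $F(\vec u,\vec w)\in\bits^N$ is computed in rounds $j=r,r-1,\dots,1$, starting from the list $\vec w$. Round $j$ receives $2^j$ strings of length $m_j$. It divides them into consecutive pairs and applies
\[
\Mrg_{a_j,m_{j-1}}(x_{2j-1},x_{2j},\cdot,\cdot)
\]
to each pair. The one string produced by round $1$ is $F(\vec u,\vec w)$.
\end{definition}

The time needed to compute $F$ is bounded by a fixed polynomial in $N$, independent of $r$ and~$a$.

\begin{theorem}\label{thm:lists}
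Let $(N,r,a)$ be admissible, and let $S\subseteq\bits^N$ have $\mu(S)\le2^{-K^ra/2}$. Define
\begin{align*}
W(\vec u)&=\{w: w\text{ occurs in a short list $\vec w$ with }F(\vec u,\vec w)\in S\},\\
U&=\{u: u\text{ occurs in a long list $\vec u$ with }\mu(W(\vec u))>2^{-a/2}\}.
\end{align*}
Then $\mu(U)\le2^{-N}$.
\end{theorem}

\begin{proof}
Given $\vec u$, let $S^0=S$, and let $S^j=S^{j-1}[x_{2j-1},x_{2j}]$, formed with the parameters of round~$j$. The set $S^j$ depends on $\vec u$ only through $x_{2j}$. If $F(\vec u,\vec w)\in S$, then by induction on $j$, every string received by round $j$ belongs to $S^j$. Hence $W(\vec u)\subseteq S^r$.

Suppose that $\mu(W(\vec u))>2^{-a/2}$, and let $j$ be least such that $\mu(S^j)>2^{-a_j/2}$. Then $j\ge1$ by the assumption on $S$, and
\[
\mu(S^{j-1})\ \le\ 2^{-a_{j-1}/2}\ =\ 2^{-4q^2a_j}.
\]
By admissibility, both $m_{j-1}$ and $4q^3a_j$ are at most $N$. So Lemma~\ref{lem:merge} applies to $S^{j-1}$, and it shows that either $x_{2j-1}\in A$, or else $x_{2j-1}\notin A$ and $x_{2j}\in A_{x_{2j-1}}$. The set $A$ is determined by $x_{2j-2}$, and the set $A_{x_{2j-1}}$ is determined by $x_{2j-1}$.

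Thus for some $i$ with $1\le i\le2r$, the string $x_i$ lies in a set of size at most $2^{4N}$ which is determined by $i$ and $x_{i-1}$. For each $i$, the number of such strings $x_i$ is at most
\[
2^{D\ell_{i-1}}\cdot2^{4N}\ =\ 2^{\ell_i-2N}.
\]
Each of them is made up of $D$ strings of length $\ell_i$, and every member of $\vec u$ extends one of these. Summing over $i$, we obtain $\mu(U)\le2rD\cdot2^{-2N}\le2^{-N}$.
\end{proof}

So $F(\vec u,\vec w)\notin S$ provided that one member of $\vec u$ is outside $U$ and one member of $\vec w$ is outside $W(\vec u)$. The other members of both lists are arbitrary.

\section{Polynomial time against polynomial space}\label{sec:main}

\subsection{Definitions}

Fix $k\in\{3,4,5,\dots\}\cup\{\infty\}$, and put
\[
t(n)=\begin{cases}2^{n^k}&\text{if }k<\infty,\\ 2^{2^n}&\text{if }k=\infty,\end{cases}
\qquad
\rho(N)=\begin{cases}\lceil(\log N)^{1/k}\rceil&\text{if }k<\infty,\\ 1&\text{if }k=\infty.\end{cases}
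\]
For a positive integer $b$, let
\[
g_b(N)=2^{b\rho(N)}\lceil\log N\rceil .
\]
We use the facts that $\log t(n+1)=O(\log t(n))$, that $\rho(N^R)\le R\rho(N)$ for positive integers $R$, and that $g_b(N)=N^{o(1)}$.

A language belongs to $\io\DSPACE(s(n))/h(n)$ if there is a machine using space $O(s(n))$ which, for infinitely many $n$, decides all inputs of length $n$ correctly when given a suitable advice string of length at most $h(n)$. The class $\io\NTIME(s(n))/h(n)$ is defined in the same way.

\begin{definition}
$H_k$ is the statement that, for some $\delta>0$,
\[
\DTIME(t(n)^{O(1)})\ \not\subseteq\ \io\DSPACE(t(n)^\delta)/\delta\log t(n).
\]
\end{definition}

For a language $S$, we write $S_N=S\cap\bits^N$. A \emph{construction} is a deterministic polynomial-time algorithm $A$ which prints a string of length $N$ on input $1^N$.

We take the following notions from~\cite{BCR}. An $\FPSPACE$ function is computable in polynomial space and has output of polynomial length. For such a function $M$, the complexity $C_M(u)$ is the length of a shortest string which $M$ maps to $u$. A martingale is a function $d$ from strings to nonnegative dyadic rationals, with value $1$ on the empty string, such that $2d(\sigma)=d(\sigma0)+d(\sigma1)$. The word \emph{program} refers to a fixed universal machine, which simulates any other machine at the cost of an additive constant in length and a constant factor in space.

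\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(1)] $H_k$ holds.
\item[(2)] For every $c$ there are $b$ and a polynomial-time algorithm which, on input $1^N$, prints at most $2^{b\rho(N)}$ strings of length $N$, with the following property. For every $S\in\DSPACE(N^c)$ and all large $N$, if $\mu(S_N)\le N^{-b}$, then one of these strings is not in~$S$.
\item[(3)] For every $c$ there are $b$ and a construction $A$ with the following property. For every $S\in\DSPACE(N^c)$ and all large $N$, if $\mu(S_N)\le2^{-g_b(N)}$, then $A(1^N)\notin S$.
\item[(4)] For every $\FPSPACE$ function $M$ there are $b$ and a construction $A$ such that $C_M(A(1^N))\ge N-g_b(N)$ for all large $N$.
\item[(5)] For every $\FPSPACE$ martingale $d$ there are $b$ and a polynomial-time real $X$ such that $d(X\res N)\le2^{g_b(N)}$ for all large $N$.
\end{enumerate}
\end{theorem}

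In (2) and (3) the algorithm depends only on $c$, although the meaning of ``large $N$'' depends on $S$. This uniformity will let us choose the parameters of a test after the algorithm which passes it has been fixed.

\subsection{Lists from hardness}

We first obtain a pseudorandom generator. A \emph{$\QBF$ circuit} may have oracle gates for the $\PSPACE$-complete language $\QBF$, and its size counts wires. The tableau argument in the next proof is standard; it goes back to Meyer's theorem in~\cite{KL}, and see Miltersen~\cite{Miltersen} for its use with space bounds.

\begin{lemma}\label{lem:prg}
Suppose $H_k$ holds. Then some language in $\E=\DTIME(2^{O(m)})$ requires $\QBF$ circuits of size $2^{\Omega(m)}$ at all large lengths $m$. Consequently there are an integer $e\ge1$ and functions $G_j:\bits^{ej}\to\bits^{2^j}$, uniformly computable in time $O(2^{ej})$, such that for large $j$ every $\QBF$ circuit $\Gamma$ of size at most $2^j$ satisfies
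\[
\Pr_z[\Gamma(G_j(z))=1]\ \le\ \Pr_u[\Gamma(u)=1]+2^{-j}.
\]
\end{lemma}

\begin{proof}
Let $L$ and $\delta$ witness $H_k$, and fix a one-tape machine deciding $L$ in time $t(n)^{O(1)}$. Let $\tau_n$ be the Boolean function which, given an input of length $n$, a time, a tape cell and a bit position, returns that bit of the corresponding entry in the computation tableau. It has $m_n=\Theta(\log t(n))$ input bits and can be computed in time $2^{O(m_n)}$.

Consider the following algorithm for $L$. On an input of length $n$, try all $\QBF$ circuits of size at most $t(n)^\gamma$. For each one, check cell by cell whether it describes a tableau which starts correctly and obeys the transition rule. If one does, read off the answer; otherwise reject. For small enough $\gamma>0$ this takes space $O(t(n)^\delta)$, and it is correct at every length $n$ for which $\tau_n$ has a circuit of that size. By $H_k$ there are only finitely many such $n$.

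On inputs of length $m$, evaluate $\tau_n$ on the first $m_n$ bits, where $n$ is greatest with $m_n\le m$. Since $m_{n+1}=O(m_n)$, this defines the required language in $\E$. The existence of the generator is now the theorem of Impagliazzo and Wigderson~\cite{IW}, in the form for oracle circuits proved by Klivans and van Melkebeek~\cite{KvM}.
\end{proof}

Running through all the seeds gives a list of polynomial size, which is too long for Theorem~\ref{thm:lists}. The advice in $H_k$ allows us to use the truth table of the hard language to select only a few seeds.

\begin{proposition}\label{prop:short}
Statement (1) of Theorem~\ref{thm:main} implies statement (2).
\end{proposition}

\begin{proof}
Let $L$ and $\delta\le1$ witness $H_k$, and take $e$ and $G_j$ from Lemma~\ref{lem:prg}. Fix $c$. Choose $c'\ge c$ so that, for every $S\in\DSPACE(N^c)$ and all large $N$, the set $S_N$ has a $\QBF$ circuit of size at most $N^{c'}$.

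For large $N$, the algorithm will choose numbers $j$ and $n$ with
\begin{equation}\label{eq:params}
c'\log N\le j,\qquad 20ej\le\delta\log t(n),\qquad \log t(n)=O(\log N).
\end{equation}
It computes the truth table $y$ of $L$ at length $n$, which has $\ell=2^n=N^{o(1)}$ bits. From $y$ it derives a list of seeds $z\in\bits^{ej}$, and it prints $G_j(z)\res N$ for each of them. By \eqref{eq:params} this takes polynomial time.

Let $S\in\DSPACE(N^c)$, and let $N$ be large with $\mu(S_N)\le N^{-b}$. The set $B$ of seeds with $G_j(z)\res N\in S$ has measure at most $N^{-b}+2^{-j}$. Let $Y_N$ be the set of those $y'\in\bits^\ell$ for which the algorithm, using $y'$ in place of $y$, prints only members of~$S$. We choose the seeds, and the constant $b$, so that
\begin{equation}\label{eq:few}
|Y_N|\ \le\ t(n)^{\delta/10}.
\end{equation}

First suppose $k<\infty$. Let $j=\lceil c'\log N\rceil$, and let $n$ be least with $20ej\le\delta n^k$. Then $n=O(\rho(N))$. The seeds are the strings $\Ext_{ej}(y,\zeta)$ for $\zeta\in\bits^{qn}$, and we take $b$ so that $qn\le b\rho(N)$. If $y'\in Y_N$, then
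\[
\Pr_\zeta[\Ext_{ej}(y',\zeta)\in B]=1>\mu(B)+2^{-n}.
\]
Lemma~\ref{lem:ext} gives $|Y_N|\le2^{2ej}$, which implies \eqref{eq:few}.

Now suppose $k=\infty$, so that $\ell=\log t(n)$. Apply Lemma~\ref{lem:somewhere} with $\alpha=\delta/10$ and a rational $\beta\le\delta/(100e)$ to obtain $D$, $\gamma$ and $m=m(\ell)$. Let $n$ be least with $3\beta\gamma\ell\ge c'\log N$, and let $j=\lceil3\beta m\rceil$. For large $N$, conditions \eqref{eq:params} hold and $ej\le m$. The seeds are the $D$ strings $\pi_i(y)\res ej$. Take $b$ so that $2^b\ge D$ and $b\log N\ge j$. Then $\mu(B)\le2^{1-j}\le2^{-2\beta m}$. Applying Lemma~\ref{lem:somewhere} to the set of $m$-bit extensions of members of $B$ gives \eqref{eq:few}.

In either case, suppose the algorithm fails at $N$, that is, $y\in Y_N$. Take as advice the number $N$ and the rank of $y$ in $Y_N$. By \eqref{eq:params} and \eqref{eq:few}, this is at most $\delta\log t(n)$ bits. Given the advice, a machine can enumerate $Y_N$ and recover $y$ in space $O(2^{ej})$, which is $O(t(n)^\delta)$. The machine rejects if the $N$ in its advice does not correspond to its input length $n$, so it always obeys this space bound. Each $n$ arises from only finitely many $N$. Thus infinitely many failures would put $L$ in $\io\DSPACE(t^\delta)/\delta\log t$, contrary to its choice.
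\end{proof}

\subsection{Equivalences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (1)\,$\Rightarrow$\,(2) is Proposition~\ref{prop:short}.

\medskip
(2)\,$\Rightarrow$\,(3): Fix $c$. We will choose integer functions $r=r(N)$ and $a=a(N)$, computable in time $O(N)$, such that $(N,r,a)$ is admissible for large $N$. The constants in the next two paragraphs do not depend on this choice.

For $S\in\DSPACE(N^c)$, define $U_N$ and $W_N(\vec u)$ from $S_N$ as in Theorem~\ref{thm:lists}. Let $U^*$ be the union of the sets $U_N\subseteq\bits^{N^2}$. Membership in $U^*$ is decided by searching over long lists, counting strings $w$, and searching over short lists. Hence $U^*\in\DSPACE(N^{c_1})$ for some $c_1$ which depends only on $c$. Let $b_1$ and the algorithm $A_1$ be given by (2) for~$c_1$. Let $\vec u_N$ be the list $A_1(1^{N^2})$, extended by repetitions to $2^r$ entries. This is possible provided $r\ge2b_1\rho(N)$.

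Let $W^*$ contain those strings of length $N$ whose first $2q^2a$ bits belong to $W_N(\vec u_N)$. A machine for $W^*$ can compute $\vec u_N$ by running $A_1$. Hence $W^*\in\DSPACE(N^{c_2})$ for some $c_2$ which depends only on $c$ and $A_1$. Let $b_2$ and $A_2$ be given by (2) for~$c_2$. Let $\vec w_N$ be obtained from the list $A_2(1^N)$ by truncating each string to $2q^2a$ bits and extending the list by repetitions to $2^r$ entries. This is possible provided $r\ge b_2\rho(N)$.

Now set
\[
r=(2b_1+b_2)\rho(N),\qquad a=(2b_2+4)\lceil\log N\rceil .
\]
Since $k\ge3$, we have $r^2=o(\log N)$, so $(N,r,a)$ is admissible for large $N$. Choose $b$ with $g_b(N)\ge K^ra/2$, and let
\[
A(1^N)=F(\vec u_N,\vec w_N).
\]
This is a construction, and it does not depend on $S$.

Suppose $N$ is large and $\mu(S_N)\le2^{-g_b(N)}$. By Theorem~\ref{thm:lists}, $\mu(U_N)\le2^{-N}\le(N^2)^{-b_1}$. So some member of $\vec u_N$ is outside $U_N$. By the definition of $U_N$, this forces $\mu(W_N(\vec u_N))\le2^{-a/2}\le N^{-b_2}$. So some member of $\vec w_N$ is outside $W_N(\vec u_N)$. By the definition of $W_N(\vec u_N)$, this forces $F(\vec u_N,\vec w_N)\notin S$.

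\medskip
(3)\,$\Rightarrow$\,(4): The set $\{u:C_M(u)<|u|-g_b(|u|)\}$ has measure at most $2^{-g_b(N)}$ at length $N$. It belongs to $\DSPACE(N^c)$ for some $c$ which depends on $M$ but not on $b$. Apply (3) to this $c$.

\medskip
(4)\,$\Rightarrow$\,(3): Fix $c$, and define $M$ as follows. Its input consists of self-delimiting codes for a machine and a number $N$, followed by a string $w$ with $N\le2|w|$. It simulates the machine in space $N^{c+1}$ on all strings of length $N$, and outputs the accepted string whose rank is $w$. In all other cases it outputs the empty string. Then $M$ is in $\FPSPACE$; let $b$ and $A$ be given by (4).

If $S\in\DSPACE(N^c)$, $N$ is large and $\mu(S_N)\le2^{-g_{b+3}(N)}$, then we may write ranks in $S_N$ with exactly $N-g_{b+3}(N)\ge N/2$ bits. Every $u\in S_N$ therefore has
\[
C_M(u)\ \le\ N-8g_b(N)+2\log N+O(1)\ <\ N-g_b(N).
\]
Hence $A(1^N)\notin S$, and (3) holds with $b+3$.

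\medskip
(3)\,$\Rightarrow$\,(5): Fix $d$. Call a string $\sigma$ \emph{$N$-simple} if $|\sigma|\le N$ and $\sigma$ is printed in space $N$ by a program of length at most $\log N$. There are fewer than $2N$ such strings. Let $S$ contain a string $u$ of length $N$ if, for some $N$-simple $\sigma$ and some prefix $v$ of $u$,
\[
d(\sigma v)\ >\ 2N\cdot2^{g_b(N)}\,d(\sigma).
\]
The maximal inequality for martingales gives $\mu(S_N)\le2^{-g_b(N)}$. Also, $S\in\DSPACE(N^c)$ for some $c$ which does not depend on $b$. So (3) provides $b$ and a construction $A$ such that $A(1^N)\notin S$ for large $N$.

Choose an integer $R\ge2$ such that $A$ runs in time $O(N^{R-1})$, and let $N_j=2^{R^j}$. Define
\[
X\ =\ A(1^{N_0})\,A(1^{N_1})\,A(1^{N_2})\cdots,
\]
and let $\sigma_j$ be the part of $X$ before the block $A(1^{N_j})$. The string $\sigma_j$ is printed in space $O(N_{j-1}^{R-1})$ by a program of length $O(\log j)$. So it is $N_j$-simple for large $j$. For such $j$, every prefix $v$ of the block $A(1^{N_j})$ satisfies $d(\sigma_jv)\le2^{3g_b(N_j)}d(\sigma_j)$. Since $g_b(N_j)\ge2g_b(N_{j-1})$, it follows that
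\[
d(X\res N)=O\bigl(2^{6g_b(N_j)}\bigr)\qquad\text{for }|\sigma_j|\le N\le|\sigma_{j+1}|.
\]
For these $N$ we have $N\ge N_{j-1}$, so $N_j\le N^R$. Therefore $X$ is a polynomial-time real, and $d(X\res N)\le2^{g_{b'}(N)}$ for a suitable $b'$ and all large $N$.

\medskip
(5)\,$\Rightarrow$\,(1): For $0\le n<i$ and each program $p$ of length at most $i$, define a martingale $d_{i,n,p}$ as follows. If $p$, on input $n$, prints a string $y$ of length $2^n$ in space $2^i$, then $d_{i,n,p}$ stakes all its capital on the $2^n$ bits starting at position $2^i$ being equal to $y$. It makes no other bets. For each $i$ there are at most $i2^{i+1}\le2^{2i}$ pairs $(n,p)$. Let
\[
d(\sigma)\ =\ 1+\sum_{i\ge1}\ \sum_{n,p}2^{-3i}\bigl(d_{i,n,p}(\sigma)-1\bigr).
\]
The weights sum to at most $1$, so $d$ is a martingale and $d\ge2^{-3i}d_{i,n,p}$. The terms with $2^i\ge|\sigma|$ vanish, so $d$ is in $\FPSPACE$.

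Let $b$ and $X$ be given by (5). For a small rational $\gamma>0$, put $i=i(n)=\lfloor\gamma\log t(n)\rfloor$. We choose $\gamma$ so that, for large $n$,
\[
n<i\qquad\text{and}\qquad g_b(2^{i+1})+3i<2^n .
\]
It suffices that $b\gamma^{1/k}\le1/2$ when $k<\infty$, and that $(2^b+3)\gamma<1$ when $k=\infty$. Let $L$ be the language whose truth table at length $n$ is the block of $2^n$ bits of $X$ starting at position $2^{i(n)}$. Then $L\in\DTIME(t^{O(1)})$.

Suppose that $L\in\io\DSPACE(t^{\gamma/2})/(\gamma/2)\log t$. Then for infinitely many $n$, this block is printed in space $2^i$ by a program of length at most $i$, consisting of the machine and its advice. For these $n$,
\[
d(X\res2^{i+1})\ \ge\ 2^{2^n-3i}\ >\ 2^{g_b(2^{i+1})},
\]
contrary to the choice of $X$. Thus $L$ witnesses $H_k$.
\end{proof}

Since statement (3) becomes stronger as $k$ increases, so does $H_k$. In particular, $H_3$ is the weakest of our hypotheses.

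\begin{corollary}\label{cor:bcr}
If $H_3$ holds, then no $\FPSPACE$ martingale succeeds, in the sense of~\cite{BCR}, on every polynomial-time real.
\end{corollary}

\begin{proof}
Given $d$, take $b$ and $X$ from statement (5). Suppose that $d(X\res f(n))\ge2^n$ for all $n$, where $f$ is polynomially bounded. Then $f(n)\ge n$, since a martingale can at most double at each bit. For large $n$ we get $n\le g_b(f(n))=n^{o(1)}$, which is impossible.
\end{proof}

An unconditional answer in either direction would require a separation of complexity classes. If one exponent $c$ sufficed to compute every polynomial-time real in space $O(N^c)$, then a martingale which divided its capital among the machines with that space bound would succeed on all of them. If instead $\Ptime=\PSPACE$, then the real which always takes a branch on which $d$ does not increase is a polynomial-time real.

\subsection{Nondeterministic tests}

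In Theorem~\ref{thm:lists}, the sets $W(\vec u)$ and $U$ are defined by existential quantifiers and one lower bound on a count. This allows weaker assumptions when the set to be avoided is in $\NP$.

\begin{theorem}\label{thm:np}
Suppose that
\begin{enumerate}
\item[(a)] some language in $\E$ requires nondeterministic circuits of size $2^{\Omega(m)}$ at all large lengths $m$, and
\item[(b)] $\DTIME(t^{O(1)})\not\subseteq\io\NTIME(t^\delta)/\delta\log t$ for some $\delta>0$.
\end{enumerate}
Then statement (3) of Theorem~\ref{thm:main} holds with $\NTIME(N^c)$ in place of $\DSPACE(N^c)$.
\end{theorem}

Both assumptions follow from $H_k$, the first by Lemma~\ref{lem:prg} and the second because space can simulate nondeterministic time.

\begin{proof}
We first prove statement (2) for $\NTIME(N^c)$. By Shaltiel and Umans~\cite{SU}, assumption (a) gives generators $G_j$ as in Lemma~\ref{lem:prg}, but for nondeterministic circuits. Use these, and a language $L$ witnessing (b), in the proof of Proposition~\ref{prop:short}. The bound \eqref{eq:few} is unchanged. Membership in $Y_N$ can now be verified in nondeterministic time $O(2^{(e+2)j})$, which is $O(t(n)^\delta)$.

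We cannot use the rank of $y$ as advice, so we use a residue, as in~\cite{BFL}. Regard the members of $Y_N$ as integers below $2^\ell$. The difference of two of them has fewer than $\ell$ prime factors. Hence one of the first $\ell|Y_N|$ primes, say $p\le(\ell|Y_N|)^2$, separates $y$ from all other members of $Y_N$. The advice consists of $N$, $p$ and $y\bmod p$. For large $N$ its length is at most
\[
2\log N+4n+4\log|Y_N|+O(1)\ \le\ \delta\log t(n).
\]
A nondeterministic machine guesses a string with this residue, verifies that it is in $Y_N$, and accepts if the appropriate bit is $1$. As before, infinitely many failures would contradict the choice of $L$.

Next we adapt the proof of (2)\,$\Rightarrow$\,(3). The set $W^*$ is in $\NTIME(N^{c_2})$, since only an existential quantifier has been added. For $U^*$, consider the promise problem in which we are given a nondeterministic circuit and a threshold $\theta$, and must accept if the circuit accepts more than a $2\theta$ fraction of its inputs, and reject if it accepts at most a $\theta$ fraction. This problem has an Arthur--Merlin protocol~\cite{GS}. Under (a), it is therefore solved by a fixed $\NP$ language $Q$, by Miltersen and Vinodchandran~\cite{MV}.

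Replace $U_N$ by the set of strings which occur in a long list $\vec u$ such that $Q$ accepts a standard nondeterministic circuit for $W_N(\vec u)$ with $\theta=2^{-a/2}$. The new set is contained in the old one, so its measure is at most $2^{-N}$ whenever $\mu(S_N)\le2^{-g_b(N)}$. The new $U^*$ is in $\NTIME(N^{c_1})$, where $c_1$ depends only on $c$. If some member of $\vec u_N$ lies outside it, then $\mu(W_N(\vec u_N))\le2\cdot2^{-a/2}\le N^{-b_2}$. The rest of the argument is unchanged.
\end{proof}

\subsection{Explicit constructions}

Let $h$ denote the binary entropy function.

\begin{corollary}\label{cor:objects}
Suppose that assumptions (a) and (b) of Theorem~\ref{thm:np} hold for $k=3$; in particular, it suffices that $H_3$ holds. Fix rationals $0<\epsilon<1$ and $0<\Delta<1/2$. For all large $n$, each of the following can be found in deterministic time polynomial in its length.
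\begin{enumerate}
\item[(i)] A string of length $n$ outside the range of $f(1^n,\cdot)$ on inputs of length at most $n-n^\epsilon$, where $f$ is any fixed polynomial-time function.
\item[(ii)] A parity-check matrix for a binary linear code of length $n$, minimum distance at least $\Delta n$, and dimension at least $(1-h(\Delta))n-O(n^\epsilon)$.
\item[(iii)] An $n\times n$ matrix over $\mathbb F_2$ which differs in more than $n^2/20$ entries from every matrix of rank at most $n/4$.
\item[(iv)] The truth table of a function of $n$ variables with no circuit of $2^n/n$ binary gates.
\end{enumerate}
If (a) and (b) hold for $k=\infty$, in particular under $H_\infty$, then the same is true of
\begin{enumerate}
\item[(v)] a graph on $n$ vertices with no clique or independent set of size $2\log n+O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Code the objects by strings of length $N=n$ in (i), $N=2^n$ in (iv), and $N=n^2$ otherwise, ignoring unused bits. In each case the bad objects form an $\NP$ set. By Theorem~\ref{thm:np}, it is enough to show that their measure is at most $2^{-g_b(N)}$ for large $N$. For (i)--(iv), any bound of the form $2^{-N^{\Omega(1)}}$ will do.

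In (i) the measure is at most $2^{1-n^\epsilon}$. In (ii), use a matrix with between $h(\Delta)n+n^\epsilon$ and $h(\Delta)n+n^\epsilon+2$ rows. There are at most $2^{h(\Delta)n}$ nonzero vectors of weight below $\Delta n$, so one of them lies in the kernel with probability at most $2^{-n^\epsilon}$. In (iii), the number of bad matrices is at most $2^{n^2/2}\cdot2^{h(1/20)n^2}\le2^{4n^2/5}$. In (iv), at most $2^{(s+1)(\log(n+s)+O(1))}$ functions have circuits of size $s$~\cite{FM}. For $s=2^n/n$, this gives measure $2^{-\Omega(2^n(\log n)/n)}$.

For (v), the exponent $c$ of the test does not depend on the clique size, so we may fix $b$ first. Let $b'=2^b+1$ and $s=\lceil2\log n\rceil+1+2b'$. By the calculation of Erd\H{o}s~\cite{Erdos}, the bad graphs have measure at most
\[
n^s\,2^{1-\binom s2}\ \le\ 2^{1-sb'}\ \le\ 2^{1-b'\log N},
\]
which is at most $2^{-g_b(N)}$ for large $N$.
\end{proof}

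\section{Conclusions and future research}\label{sec:conclusion}

For each $k\ge3$, we have identified the hardness needed for polynomial time to come within $2^{O((\log N)^{1/k})}$ bits of randomness against a fixed polynomial space bound. The answer is the same for tests, for Kolmogorov complexity and for martingales. For polynomial space tests with these error bounds, printing a short list is no easier than printing one string.

The most natural remaining case is $k=1$. Suppose that $\E\not\subseteq\io\DSPACE(2^{cn})/cn$ for every $c$. Can polynomial time then reach deficiency $N^\epsilon$ for every $\epsilon>0$? Our method would give this if the factor $D^{O(\log D)}$ in the length of the long list could be replaced by $D^{O(1)}$. It would also be interesting to know whether the advice in $H_k$ can be removed, and whether the assumptions of Theorem~\ref{thm:np} are necessary for its conclusion.

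Under $H_\infty$, every polynomial space martingale is polynomially bounded on some polynomial-time real. We do not know whether it can be kept bounded by a constant. That would say that $\E$ does not have polynomial space measure zero in the sense of Lutz~\cite{Lutz}. At present, the rate of success in the definition of bounded randomness is essential to our argument.

\end{document}
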